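\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A short proof of Nakano's fluctuation theorem for 1d Schr\"odinger operators with decaying Markov potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a Brownian motion on a torus, let $F\not\equiv0$ be smooth with mean zero, and let $a(t)\sim t^{-\alpha}$ be smooth and non-increasing. Nakano determined the second order behavior of the number of Dirichlet eigenvalues of $-d^2/dt^2+a(t)F(X_t)$ in a fixed interval of positive energies. We give a short proof of his result in all three regimes $\alpha>\frac12$, $\alpha=\frac12$ and $0<\alpha<\frac12$. The iterated integration by parts of the original proof is replaced by one exact corrector for the Pr\"ufer angle, given by a geometric series.
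\end{abstract}

\section{Introduction}

The spectral behavior of a one-dimensional random Schr\"odinger operator with a decaying envelope changes when the envelope ceases to be square integrable; see \cite{KU,KLS}. We work with the model
\[
H:=-\frac{d^2}{dt^2}+a(t)F(X_t)\quad\text{on }L^2(\R)
\]
under the following standing assumptions. The function $a\in C^\infty(\R)$ is even, non-increasing on $[0,\infty)$, and satisfies $a(t)=t^{-\alpha}(1+o(1))$ as $t\to\infty$, with $\alpha>0$. The process $X$ is a Brownian motion on a torus $M$, generated by $L=\frac12\Delta$. The function $F\in C^\infty(M)$ is real and not identically zero, and $\langle F\rangle=0$, where $\langle\cdot\rangle$ denotes the average for the normalized volume.

The spectral type of $H$ was found by Kotani and Ushiroya \cite{KU}, and its local eigenvalue statistics were found in \cite{KN1,N2,KN2}. Our subject is the global count. Write $H_n$ for the Dirichlet restriction of $H$ to $[0,n]$ and, for $0<\kappa_1<\kappa_2$, write $N_n(\kappa_1,\kappa_2)$ for the number of its eigenvalues in $(\kappa_1^2,\kappa_2^2)$. To leading order this number is $n(\kappa_2-\kappa_1)/\pi$. Nakano \cite{N} identified the corrections, following Killip's work \cite{K} on $\beta$-ensembles. The later papers \cite{BGW,MMMN} treat polynomial and analytic linear statistics of a discrete model, which do not include the counting function.

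The aim of this note is a shorter proof of Nakano's result \cite[Theorems 1.1--1.3]{N}. To state it, put
\[
g:=L^{-1}F,\qquad g_\kappa:=(L+2i\kappa)^{-1}F,\qquad [f,h]:=\nabla f\cdot\nabla h .
\]
For functions of $(x,\theta)\in Y:=M\times(\R/\pi\Z)$, define
\[
v_\kappa:=\frac{F(x)}{2\kappa}(\cos2\theta-1),\qquad
R_\kappa h:=(L+\kappa\partial_\theta)^{-1}(h-\langle h\rangle),\qquad
T_\kappa:=-v_\kappa\,\partial_\theta R_\kappa .
\]
Here $g$ and $R_\kappa h$ are normalized to have mean zero. The constants in the centering are
\begin{equation}\label{C}
C_j(\kappa):=\big\langle T_\kappa^{\,j}(Fe^{2i\theta})\big\rangle,\qquad j\ge1 .
\end{equation}
They are the constants of \cite{N} (see Remark \ref{same}). In particular, $C_1(\kappa)=-\frac{i}{2\kappa}\langle Fg_\kappa\rangle$.

\medskip\noindent
(1) \textbf{Supercritical decay ($\alpha>\frac12$).}
Write $\lfloor x\rfloor_\pi:=\lfloor x/\pi\rfloor$, and let $\theta_t(\kappa)=\kappa t+\tilde\theta_t(\kappa)$ be the Pr\"ufer angle of Section \ref{prufer}.

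\medskip\noindent
\textbf{Assumption A.} The deterministic lengths $n_k$ tend to infinity, and $n_k\kappa_j-\pi\lfloor n_k\kappa_j\rfloor_\pi$ has a limit $\gamma_j\in[0,\pi)$ for $j=1,2$.

\begin{theorem}\label{super}
Let $\alpha>\frac12$. For each $\kappa>0$, the limit $\tilde\theta_\infty(\kappa):=\lim_{t\to\infty}\tilde\theta_t(\kappa)$ exists almost surely. Under Assumption A, almost surely, all large $k$ satisfy
\[
N_{n_k}(\kappa_1,\kappa_2)-\big(\lfloor n_k\kappa_2\rfloor_\pi-\lfloor n_k\kappa_1\rfloor_\pi\big)
=\lfloor\gamma_2+\tilde\theta_\infty(\kappa_2)\rfloor_\pi-\lfloor\gamma_1+\tilde\theta_\infty(\kappa_1)\rfloor_\pi .
\]
\end{theorem}

\noindent
(2) \textbf{Critical decay ($\alpha=\frac12$).}

\begin{theorem}\label{crit}
Let $\alpha=\frac12$. Take independent centered Gaussian variables $G$ and $G(\kappa)$, $\kappa>0$, of variances $\langle[g,g]\rangle$ and $\frac12\langle[g_\kappa,\overline g_\kappa]\rangle$. As $n\to\infty$,
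\begin{multline*}
\frac1{\sqrt{\log n}}\bigg\{N_n(\kappa_1,\kappa_2)-\frac n\pi(\kappa_2-\kappa_1)
-\re\Big(\frac{C_1(\kappa_2)}{2\pi\kappa_2}-\frac{C_1(\kappa_1)}{2\pi\kappa_1}\Big)\int_0^na(s)^2ds\bigg\}\\
\stackrel d\longrightarrow\ \frac{G(\kappa_2)-G}{2\pi\kappa_2}-\frac{G(\kappa_1)-G}{2\pi\kappa_1},
\end{multline*}
jointly for any finite family of pairs $(\kappa_1,\kappa_2)$.
\end{theorem}

\noindent
(3) \textbf{Subcritical decay ($\alpha<\frac12$).}

\begin{theorem}\label{sub}
Let $0<\alpha<\frac12$, and let $D$ be the least integer with $D+1>\frac1{2\alpha}$. Take independent continuous centered Gaussian processes $(G_t)_{t\ge0}$ and $(G_t(\kappa))_{t\ge0}$, $\kappa>0$, with
\begin{align*}
\Cov(G_t,G_s)&=\langle[g,g]\rangle\,\frac{(t\wedge s)^{1-2\alpha}}{1-2\alpha},\\
\Cov(G_t(\kappa),G_s(\kappa))&=\frac12\langle[g_\kappa,\overline g_\kappa]\rangle\,\frac{(t\wedge s)^{1-2\alpha}}{1-2\alpha}.
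\end{align*}
As $n\to\infty$,
\begin{multline*}
\frac1{n^{\frac12-\alpha}}\bigg\{N_{nt}(\kappa_1,\kappa_2)-\frac{nt}\pi(\kappa_2-\kappa_1)
-\sum_{j=1}^D\re\Big(\frac{C_j(\kappa_2)}{2\pi\kappa_2}-\frac{C_j(\kappa_1)}{2\pi\kappa_1}\Big)\int_0^{nt}a(s)^{j+1}ds\bigg\}\\
\stackrel d\longrightarrow\ \frac{G_t(\kappa_2)-G_t}{2\pi\kappa_2}-\frac{G_t(\kappa_1)-G_t}{2\pi\kappa_1},
\end{multline*}
jointly for any finite family of pairs $(\kappa_1,\kappa_2)$, as processes in $t\in[0,\infty)$ with the topology of locally uniform convergence.
\end{theorem}

\begin{remark}
Convergence as processes in $(\kappa_1,\kappa_2)$, as it is phrased in \cite{N}, means convergence of the joint distributions; see also the account in \cite{MMMN}. Since the $G(\kappa)$ are independent and nondegenerate, the limit has no continuous or right-continuous version in these variables.
\end{remark}

\begin{remark}
We have corrected the misprint ``non-decreasing'' in the hypothesis on $a$ in \cite{N}. The condition $F\not\equiv0$ is implicit there and explicit in \cite{KN1}. Only Theorem \ref{super} uses it, and that theorem fails for $F\equiv0$, $\kappa_1=1$, $\kappa_2=2$, $n_k=k\pi$. Variants for a different model, with a coupling constant depending on $n$, are listed in \cite{N} without separate proofs. We do not discuss them.
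\end{remark}

As in \cite{K,N}, oscillation theory reduces the problem to the Pr\"ufer angle. In \cite{N} the angle is expanded by repeating the integration by parts of \cite{KU}. Each round turns every oscillatory integral into three new integrals, a bounded term and a martingale, and the number of rounds tends to infinity as $\alpha\to0$. The supercritical case rests on two further inputs: the existence of $\tilde\theta_\infty$, taken from \cite{KU}, and the continuity of its law, for which the reader is referred to an argument in \cite{KN1}.

Our starting point is that $L+\kappa\partial_\theta$ is a heat operator in which the angle plays the role of time. Its inverse therefore gains a full derivative in $\theta$, and $T_\kappa$ is a \emph{bounded} operator. As a result, for a small constant coupling $\lambda$, the Poisson equation of the coupled process $(X,\theta)$ is solved exactly by inverting $1-\lambda T_\kappa$. One application of It\^o's formula with $\lambda=a(t)$ then gives, for every $\alpha>0$,
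\[
\text{angle}=\text{deterministic term}+\text{martingale}+O(1).
\]
This decomposition and one estimate of the covariation yield all three theorems, including the two inputs just mentioned.

Correcting a process by the solution of a Poisson equation is a classical device \cite{PSV,GL}, and small-noise expansions of the rotation number around $L+\kappa\partial_\theta$ appear in the work of Arnold, Papanicolaou and Wihstutz \cite{APW}. The covariation is computed by a single integration by parts of the kind used in \cite{KU,N}. The idea of excluding atoms through the decay of the characteristic function is taken from \cite{KN1,N}.

Section 2 constructs the corrector and the martingale. Theorems \ref{super}, \ref{crit} and \ref{sub} are deduced in Sections 3, 4 and 5.

\section{Preliminaries}

Throughout, $\kappa$ and $\kappa'$ range over a fixed finite set $K\subset(0,\infty)$ containing all the endpoints under consideration. We drop $\kappa$ from the notation when convenient. Constants in $O(\cdot)$ are deterministic and independent of the time variables. The gradient $\nabla$ acts on $x\in M$, and $(\mathcal F_t)$ is the filtration of $X$.

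\subsection{Pr\"ufer coordinate}\label{prufer}

Let $y$ solve $Hy=\kappa^2y$ with $y(0)=0$ and $y'(0)=\kappa$. Write $(y,y'/\kappa)=r_t(\sin\theta_t,\cos\theta_t)$, with $r_t>0$, $\theta_t$ continuous and $\theta_0=0$. Differentiation gives
\begin{equation}\label{ode}
\theta_t'=\kappa+a(t)\,v_\kappa(X_t,\theta_t).
\end{equation}
Sturm's oscillation theorem says that $H_n$ has $\lfloor\theta_n(\kappa)\rfloor_\pi$ eigenvalues in $(-\infty,\kappa^2]$, and that $\kappa^2$ is an eigenvalue exactly when $\theta_n(\kappa)\in\pi\Z$. Thus
\begin{equation}\label{exact}
N_n(\kappa_1,\kappa_2)=\lfloor\theta_n(\kappa_2)\rfloor_\pi-\lfloor\theta_n(\kappa_1)\rfloor_\pi
\qquad\text{if }\theta_n(\kappa_2)\notin\pi\Z,
\end{equation}
and in all cases
\begin{equation}\label{sturm}
N_n(\kappa_1,\kappa_2)-\frac n\pi(\kappa_2-\kappa_1)=\frac{\tilde\theta_n(\kappa_2)-\tilde\theta_n(\kappa_1)}\pi+O(1).
\end{equation}

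\subsection{The corrector}

\begin{lemma}\label{corrector}
For each $\kappa>0$ there are $\lambda_0>0$ and a real function $u_\lambda(x,\theta)=u^\kappa_\lambda(x,\theta)$, of class $C^2$ on $[-\lambda_0,\lambda_0]\times Y$, such that
\begin{equation}\label{cell}
\big(L+(\kappa+\lambda v_\kappa)\partial_\theta\big)u_\lambda+\lambda v_\kappa
=\rho_\kappa(\lambda):=\sum_{j\ge1}\frac{\re C_j(\kappa)}{2\kappa}\,\lambda^{j+1}.
\end{equation}
The series converges absolutely for $|\lambda|\le\lambda_0$, and
\begin{equation}\label{first}
u_\lambda=\frac\lambda{2\kappa}\big(g-\re(e^{2i\theta}g_\kappa)\big)+O(\lambda^2)\qquad\text{in }C^2(Y).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal H$ be an $L^2$-Sobolev space on $Y$ of order high enough that $\mathcal H\subset C^2(Y)$. It has an orthogonal basis of functions $\phi(x)e^{2im\theta}$ with $m\in\Z$, $L\phi=-\mu\phi$ and $\mu\ge0$. The operators $R$ and $\partial_\theta R$ annihilate the constant function, and they multiply the other basis elements by
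\[
\frac1{-\mu+2im\kappa}\qquad\text{and}\qquad\frac{2im}{-\mu+2im\kappa}
\]
respectively. The first multiplier is bounded because $L$ has a spectral gap. The second has modulus at most $1/\kappa$. As $v$ is smooth, $R$ and $T=-v\,\partial_\theta R$ are bounded on $\mathcal H$. Both preserve real functions.

Choose $\lambda_0>0$ with $\lambda_0\|T\|<1$, and set
\[
h_\lambda:=(1-\lambda T)^{-1}v=\sum_{j\ge0}\lambda^jT^jv,\qquad u_\lambda:=-\lambda Rh_\lambda .
\]
These power series converge in $C^2(Y)$ for $|\lambda|\,\|T\|<1$, which gives the stated regularity. Moreover,
\[
(L+\kappa\partial_\theta)u_\lambda+\lambda v\,\partial_\theta u_\lambda+\lambda v
=\lambda\big(\langle h_\lambda\rangle-h_\lambda+\lambda Th_\lambda+v\big)
=\lambda\langle h_\lambda\rangle .
\]
Since $2\kappa v=\re(Fe^{2i\theta})-F$, $\langle v\rangle=0$ and $TF=0$, definition (\ref{C}) gives $\lambda\langle h_\lambda\rangle=\rho_\kappa(\lambda)$. Finally, $u_\lambda=-\lambda Rv+O(\lambda^2)$, which is (\ref{first}).
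\end{proof}

\begin{remark}\label{same}
This remark serves only to compare notation with \cite{N}. For $f\in C^\infty(M)$ we have $Tf=0$, while for even $\beta\neq0$,
\begin{gather*}
T(fe^{i\beta\theta})=\sum_{\epsilon=0,\pm1}(T^\epsilon_\beta f)\,e^{i(\beta+2\epsilon)\theta},\\
T^0_\beta:=\frac{i\beta}{2\kappa}F\,(L+i\beta\kappa)^{-1},\qquad T^{\pm1}_\beta:=-\frac12T^0_\beta .
\end{gather*}
Hence (\ref{C}) is the sum of $\langle T^{\epsilon_j}_{\beta_j}\cdots T^{\epsilon_1}_{\beta_1}F\rangle$ over the walks $\beta_1=2$, $\beta_{l+1}=\beta_l+2\epsilon_l$ whose first zero is $\beta_{j+1}$. This is formula (2.6) of \cite{N}.
\end{remark}

\subsection{Decomposition of the angle}

Take one $\lambda_0$ that works for all $\kappa\in K$, and fix $t_0\ge1$ with $a(t_0)\le\lambda_0$. Define continuous martingales by $Z_t(\kappa):=0$ for $t\le t_0$ and
\[
Z_t(\kappa):=\int_{t_0}^t\nabla u^\kappa_{a(s)}(X_s,\theta_s(\kappa))\cdot dX_s\qquad(t\ge t_0).
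\]
Their covariations vanish up to time $t_0$, and afterwards equal
\[
Q_t(\kappa,\kappa')=\int_{t_0}^t\nabla u^\kappa_{a(s)}(X_s,\theta_s(\kappa))\cdot\nabla u^{\kappa'}_{a(s)}(X_s,\theta_s(\kappa'))\,ds .
\]

\begin{proposition}\label{dec}
Almost surely, for all $t\ge s\ge t_0$,
\begin{equation}\label{main}
\tilde\theta_t-\tilde\theta_s=\int_s^t\rho_\kappa(a(r))\,dr+Z_t-Z_s+O(a(s)).
\end{equation}
\end{proposition}

\begin{proof}
By It\^o's formula, (\ref{ode}) and (\ref{cell}),
\[
d\big(\tilde\theta_t+u_{a(t)}(X_t,\theta_t)\big)
=\rho_\kappa(a(t))\,dt+dZ_t+a'(t)\,(\partial_\lambda u)_{a(t)}(X_t,\theta_t)\,dt .
\]
Integrate, and use $u_\lambda=O(\lambda)$, $\partial_\lambda u=O(1)$ and $\int_s^t|a'|\le a(s)$.
\end{proof}

Taking $s=t_0$ and truncating the power series $\rho_\kappa$, we obtain, for any fixed $D\ge1$ and all $t\ge0$,
\begin{equation}\label{trunc}
\tilde\theta_t(\kappa)-\sum_{j=1}^D\frac{\re C_j(\kappa)}{2\kappa}\int_0^ta^{j+1}
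=Z_t(\kappa)+O\Big(1+\int_0^ta^{D+2}\Big).
\end{equation}

\subsection{The covariation}

Let
\[
\Sigma(\kappa,\kappa'):=\frac1{4\kappa\kappa'}\Big(\langle[g,g]\rangle+\frac12\,\delta_{\kappa,\kappa'}\langle[g_\kappa,\overline g_\kappa]\rangle\Big).
\]
In the notation of Theorem \ref{crit}, this is the covariance of the field $(G(\kappa)-G)/(2\kappa)$.

\begin{lemma}\label{bracket}
Write $Q=Q(\kappa,\kappa')$. For $t\ge s\ge t_0$,
\begin{equation}\label{Q}
\E\Big|Q_t-Q_s-\Sigma(\kappa,\kappa')\int_s^ta^2\Big|
=O\bigg(a(s)^2+\int_s^ta^3+\Big(\int_s^ta^4\Big)^{1/2}\bigg).
\end{equation}
In particular, if $\int_0^\infty a^2=\infty$, then $Q_t/\int_0^ta^2\to\Sigma(\kappa,\kappa')$ in $L^1$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Put $f^\kappa_0:=g$, $f^\kappa_1:=-g_\kappa/2$ and $f^\kappa_{-1}:=-\overline g_\kappa/2$. By (\ref{first}),
\[
\frac{dQ_t}{dt}=\frac{a(t)^2}{4\kappa\kappa'}\sum_{l,m\in\{0,\pm1\}}[f^\kappa_l,f^{\kappa'}_m](X_t)\,
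e^{2i(l\theta_t(\kappa)+m\theta_t(\kappa'))}+O(a(t)^3).
\]
Write one term of the sum as $f(X_t)e^{i\psi_t}$. By (\ref{ode}), $\psi_t'=\omega+O(a(t))$, where $\omega:=2(l\kappa+m\kappa')$. The frequency $\omega$ vanishes exactly when $l=m=0$, or when $\kappa=\kappa'$ and $l=-m$. In these cases $\psi\equiv0$.

Set $c:=\langle f\rangle$ if $\omega=0$, and $c:=0$ otherwise. The numbers $c$ add up to $4\kappa\kappa'\,\Sigma(\kappa,\kappa')$. The equation $(L+i\omega)w=f-c$ has a smooth solution, and It\^o's formula gives
\[
a^2\big(f(X)e^{i\psi}-c\big)\,dt
=d\big(a^2e^{i\psi}w(X)\big)+O\big(|(a^2)'|+a^3\big)\,dt-a^2e^{i\psi}\nabla w(X)\cdot dX .
\]
Integrating over $[s,t]$ and bounding the last term by the It\^o isometry proves (\ref{Q}). The final assertion follows on taking $s=t_0$, because $a(t)\to0$.
\end{proof}

We shall use the martingale central limit theorem in the following form \cite[Chapter 7, Theorem 1.4]{EK}.

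\begin{quote}
Let $W^{(n)}$ be continuous $\R^d$-valued martingales starting at $0$. Let $S$ be a nonnegative definite matrix, and let $q$ be a continuous nondecreasing function with $q(0)=0$. Suppose that, for each $t>0$, the covariation matrix of $W^{(n)}$ at time $t$ converges in probability to $q(t)S$. Then $W^{(n)}$ converges in law in $C([0,\infty),\R^d)$ to the centered Gaussian process with covariance $q(t\wedge s)S$.
\end{quote}

\section{Proof for the supercritical case}

Here $\int_0^\infty a^2<\infty$. Since $\rho_\kappa(\lambda)$ and $|\nabla u_\lambda|^2$ are $O(\lambda^2)$, the function $\rho_\kappa(a(\cdot))$ is integrable on $[t_0,\infty)$ and the martingale $Z$ is bounded in $L^2$. By Proposition \ref{dec}, $\tilde\theta_t$ converges almost surely, and
\begin{equation}\label{tail}
\tilde\theta_\infty=U_s+Z_\infty-Z_s+O(a(s)),
\end{equation}
where $U_s:=\tilde\theta_s+\int_s^\infty\rho_\kappa(a(r))\,dr$ is $\mathcal F_s$-measurable.

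We next show that the law of $\tilde\theta_\infty$ has no atoms. Let $\varphi$ be its characteristic function, and put
\[
b_s:=\Big(\int_s^\infty a^2\Big)^{1/2},\qquad
\tau_s:=\frac{Q_\infty(\kappa,\kappa)-Q_s(\kappa,\kappa)}{b_s^2},\qquad
\sigma^2:=\Sigma(\kappa,\kappa).
\]
Then $\tau_s=O(1)$ and $a(s)/b_s=O(s^{-1/2})$. Also $\sigma^2>0$, because $Lg=F\not\equiv0$. Letting $t\to\infty$ in (\ref{Q}) gives
\[
\E|\tau_s-\sigma^2|=O\Big(\frac{a(s)^2}{b_s^2}+a(s)+\frac{a(s)}{b_s}\Big)\longrightarrow0\qquad(s\to\infty).
\]
Fix $\xi>0$. The stochastic exponential of $i\xi(Z_t-Z_s)/b_s$, $t\ge s$, is bounded, so
\[
\E\Big[\exp\Big(i\xi\,\frac{Z_\infty-Z_s}{b_s}+\frac{\xi^2\tau_s}2\Big)\,\Big|\,\mathcal F_s\Big]=1 .
\]
Multiply by $e^{i\xi U_s/b_s}$ and take expectations. By (\ref{tail}) and the estimates above,
\[
e^{\xi^2\sigma^2/2}\,\varphi(\xi/b_s)=\E\big[e^{i\xi U_s/b_s}\big]+o(1)\qquad(s\to\infty).
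\]
As $b_s$ decreases continuously to $0$, it follows that $\limsup_{\eta\to\infty}|\varphi(\eta)|\le e^{-\xi^2\sigma^2/2}$. Since $\xi$ is arbitrary, $\varphi(\eta)\to0$. Hence, for every $c\in\R$,
\[
\mathbf P(\tilde\theta_\infty=c)=\lim_{A\to\infty}\frac1A\int_0^Ae^{-i\eta c}\varphi(\eta)\,d\eta=0 .
\]

Under Assumption A we therefore have, almost surely,
\[
\theta_{n_k}(\kappa_j)-\pi\lfloor n_k\kappa_j\rfloor_\pi\longrightarrow\gamma_j+\tilde\theta_\infty(\kappa_j)\notin\pi\Z,\qquad j=1,2 .
\]
The function $\lfloor\cdot\rfloor_\pi$ is locally constant off $\pi\Z$, so (\ref{exact}) gives Theorem \ref{super}. \qed

\section{Proof for the critical case}

For $t>0$ we have $\int_0^{n^t}a^2\sim t\log n$. By Lemma \ref{bracket}, the martingales
\[
W^{(n)}_t:=\big(Z_{n^t}(\kappa)/\sqrt{\log n}\,\big)_{\kappa\in K}
\]
satisfy the hypothesis of the martingale central limit theorem with $q(t)=t$ and $S=\Sigma$. In particular, $W^{(n)}_1$ converges in law to $\big((G(\kappa)-G)/(2\kappa)\big)_{\kappa\in K}$. Since $\int_0^\infty a^3<\infty$, the error in (\ref{trunc}) with $D=1$ is bounded. Inserting (\ref{trunc}) into (\ref{sturm}) proves Theorem \ref{crit}. \qed

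\section{Proof for the subcritical case}

Put $q(t):=t^{1-2\alpha}/(1-2\alpha)$, so that $\int_0^{nt}a^2\sim n^{1-2\alpha}q(t)$ for $t>0$. By Lemma \ref{bracket} and the martingale central limit theorem,
\[
\bigg(\frac{Z_{nt}(\kappa)}{n^{\frac12-\alpha}}\bigg)_{\kappa\in K,\ t\ge0}
\stackrel d\longrightarrow
\bigg(\frac{G_t(\kappa)-G_t}{2\kappa}\bigg)_{\kappa\in K,\ t\ge0}
\qquad\text{in }C([0,\infty),\R^K).
\]
The choice of $D$ gives $(D+2)\alpha>\frac12+\alpha$. Thus $a(s)^{D+2}=o(s^{-\frac12-\alpha})$, and
\[
1+\int_0^{nt}a^{D+2}=o\big(n^{\frac12-\alpha}\big)
\]
uniformly for $t$ in bounded intervals. By (\ref{sturm}) and (\ref{trunc}), the left side in Theorem \ref{sub} therefore differs from
\[
\frac{Z_{nt}(\kappa_2)-Z_{nt}(\kappa_1)}{\pi\,n^{\frac12-\alpha}}
\]
by a term that tends to zero locally uniformly in $t$. This proves Theorem \ref{sub}. \qed

\end{document}
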